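# Is Communication Needed? Near-Optimal Coverage Control by Annealed Adaptive Play in Planar and Doubling Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed coverage control usually relies on communication to escape poor local optima. Spatial Adaptive Play (SAP) needs none, but it can take exponentially long to converge. We show that it reaches good allocations much earlier. Our agents are identical, may share a node, and move one edge at a time. Each compares its own marginal contribution at two adjacent nodes and lowers its temperature according to a common clock.

For every fixed ε > 0 and every non-increasing sensing function, this rule achieves a fraction 1 − ε of the optimal coverage in polynomial time, with high probability, in two kinds of environment: graphs excluding a fixed minor, such as planar grids with arbitrary obstacles, and unit-length graphs of bounded doubling dimension. The reason is more general. For any monotone submodular objective on any connected graph, the agents find in polynomial time an allocation that no coalition of fixed size can improve appreciably, even with full information. The degrees of the polynomials grow with 1/ε and with the coalition size.

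## 1 Introduction

In coverage control, a team of homogeneous agents must spread over an environment so that valuable locations are close to some agent [9]. The problem is NP-hard even for a central planner. A distributed team has the further difficulty that each agent perceives only its surroundings.

Marden [16] measured the cost of this limitation. If each location is perceived by only one of the n agents, an equilibrium can be n times worse than the optimum. On a line, sharing the minimum utility restores a ratio of 2. Iwase et al. [13] asked whether such limited information is also enough in non-convex discrete environments. They distinguish three settings:

1. no communication;
2. communication between neighbors;
3. communication beyond neighbors.

Their algorithm, like that of Sadeghi et al. [20], belongs to the third setting and aims at a constant ratio. (Example 1 shows that the ratio of 2 stated in [13] does not hold for every sensing function.)

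The standard method in the first setting is SAP, also called log-linear learning [2, 5, 17]. Yazıcıoğlu et al. [23] use a variant of it for communication-free coverage of graphs. These methods are optimal in the long run, and Iwase et al. set them aside because of their slow convergence. Fast convergence is known for certain congestion games [3] and, for variants of the rule, when the number of actions is fixed [6, 22]. In coverage, however, every node is an action. Agents that store a no-regret learner over all nodes can reach 1 − 1/e of the optimum on average, given suitable utilities [12, 19]. That bound rests on unilateral deviations and does not approach 1.

Central planners do better in structured spaces. Local search that exchanges several facilities at once is an approximation scheme for clustering in minor-free and Euclidean metrics [8], and for geometric maximum coverage [7]. Such an exchange seems to require communication, since several agents must add up their gains and losses and then move together.

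In this paper, we show that SAP performs these exchanges by itself in polynomial time. As a result, SAP with geometric cooling is an approximation scheme for coverage in minor-free and doubling environments. For the classical cost-minimization objective we obtain a similar result, against an optimum with slightly fewer agents.

Guarantees of this kind for simulated annealing are known for matchings [21] and spanning trees [10]. Our analysis follows the idea of studying a Markov chain before it mixes, as in the hitting-time bounds of Zhang et al. [24] and the locally stationary distributions of Liu et al. [15]. It uses canonical paths [14]. The geometric part adapts the separator arguments of [4, 7, 8, 11]. The step that joins the two is that, for identical agents, every improving joint move can be carried out by single steps at a small temporary loss.

Section 2 gives the model. Section 3 states the results, explains the algorithm and proves two limits. The proofs of the guarantees are in the appendices.

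## 2 Model

### 2.1 Coverage Problems

The environment is a connected graph on a set C of m nodes, with positive edge lengths and shortest-path distance d. Node c has weight $v_c\ge0$, and $g:\mathbb R_+\to\mathbb R_+$ is non-increasing. An allocation is a vector $x\in C^n$, with value

$$G(x)=\sum_{c\in C}v_c\max_i g(d(c,x_i)).$$

We use the same notation for sets of nodes, with $G(\emptyset)=0$. We write $x_{-Q}$ for x without the agents in Q. The optimal value is OPT, assumed positive.

The function G is monotone and submodular. In particular, for disjoint sets of agents $Q_1,\dots,Q_q$ with union Q,

$$\sum_j\bigl(G(x)-G(x_{-Q_j})\bigr)\le G(x)-G(x_{-Q}).\tag{1}$$

Unlike [13], we let agents share a node, so that they can pass one another. This does not change OPT when $n\le m$, but our proofs use it.

### 2.2 Game-Theoretic Control

The utility of agent i is its marginal contribution $u_i(x)=G(x)-G(x_{-i})$. When i alone moves, $u_i$ and G change by the same amount.

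### 2.3 Local Information

An agent can evaluate its utility at its current node and at an adjacent node. This requires the weights and distances in the Voronoi cell that it would own there, and the distance from each node of that cell to the next closest agent. If g vanishes beyond a range R, perception within distance 2R of the two nodes is enough.

The agents know upper bounds $M\ge\max(n,m,2)$ and $U\ge\mathrm{OPT}$, and they share a clock. They send no messages and keep no record of past observations.

**Example 1.** Take n rows, each a path of n nodes of weight 1. Join the j-th nodes of consecutive rows by a path of length 2n+1. Join the j-th node of the first row to a new node $a_j$ of weight 2 by another such path. All edges have unit length, all other weights are 0, and $g(d)=\mathbf 1[d\le n]$. The graph is planar.

Place agent j at $a_j$. Its Voronoi cell is the j-th column, from which it collects 2. An extra agent adds 1 within one cell. Within two adjacent cells, the best two agents collect 4 and the best three collect 6. The allocation therefore meets the termination condition $Z_4$ of [13]. Yet its value is 2n, while one agent per row gives $n^2$. The last step of Lemma 4 in [13] overlooks that one location can gain from many cells at once.

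## 3 An Approximation Scheme without Communication

### 3.1 Key Notions

An allocation x is **(s, δ)-stable** if every x′ that differs from x in at most s agents satisfies

$$G(x')\le G(x)+\delta\,\mathrm{OPT}/n.$$

The s agents may be anywhere and may jump anywhere.

A class of environments is **separable** if there are constants K and $a,\gamma\in(0,1)$ with the following property. For every set T of N nodes there are a partition $C=C_1\cup C_2$ and a set Z of at most $KN^\gamma$ nodes such that:

- each side contains at most aN nodes of $T\setminus Z$;
- $d(c,Z)\le d(c,z)$ whenever $c\in C$ and $z\in T$ lie on different sides.

These are Voronoi separators in the sense of [4]. Lemma 4 shows that two kinds of class are separable. The first is the graphs excluding a fixed minor, with arbitrary edge lengths. The second is the unit-length graphs of bounded doubling dimension, such as obstacle-free rectangular grids in any fixed dimension.

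Our main results concern Algorithm 1 below. Its only parameter besides M and U is a stage length L, and $X_t$ denotes its allocation at time t.

**Theorem 1 (Convergence).** *Let G be any non-negative monotone submodular function of the set of occupied nodes of a connected graph. Let $s\ge1$ be an integer, $0<\delta\le1$ and $L\ge M^{100s^2/\delta}$. There is a time*

$$t_1=O\!\left(L\log\frac{sMU}{\delta\,\mathrm{OPT}}\right)$$

*such that, for every initial allocation and each $t\ge t_1$, the following holds with probability at least $1-M^{-n}$. The process visits an (s, δ)-stable allocation x by time $t_1$, and $G(X_t)\ge G(x)-\delta\,\mathrm{OPT}$.*

*The same holds with $t_1=L$ if β is kept fixed in $[\beta^*,2\beta^*]$, where $\beta^*=10sn\ln M/(\delta\,\mathrm{OPT})$.*

**Theorem 2 (Performance guarantee).** *Fix a separable class and $0<\varepsilon\le1/2$. There is an exponent $c=\mathrm{poly}(1/\varepsilon)$ such that, with $L=M^c$, the following holds for every coverage problem on the class. For some $t_1=O(L\log(MU/(\varepsilon\,\mathrm{OPT})))$, every initial allocation and each $t\ge t_1$,*

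$$\Pr\bigl[G(X_t)\ge(1-\varepsilon)\,\mathrm{OPT}\bigr]\ge1-M^{-n}.$$

*For graphs excluding a fixed minor, $c=O(\varepsilon^{-9})$. On arbitrary connected graphs the statement holds with $1/2-\varepsilon$ in place of $1-\varepsilon$, and $c=O(1/\varepsilon)$.*

The time depends only logarithmically on U/OPT, so a crude bound U is enough.

### 3.2 High Level Description of the Algorithm

The algorithm is binary log-linear learning [17] with geometric cooling.

> **Algorithm 1: Annealed adaptive play, for agent i**
>
> During stage $j=0,1,2,\dots$, which is the time interval $[jL,(j+1)L)$, let $\beta=2^j/U$.
>
> At each ring of a private Poisson clock of rate 1:
>
> 1. Propose each adjacent node with probability 1/M. With the remaining probability, do nothing.
> 2. Let u and u′ be the utilities of i at the current node and at the proposed node.
> 3. Move with probability $e^{\beta u'}/(e^{\beta u}+e^{\beta u'})$.

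The decisive stage is the one in which 1/β is a small multiple of $\mathrm{OPT}/(n\ln M)$. Three things are then true at once. A temporary loss of order OPT/n is overcome in polynomial time. A gain of δ OPT/n outweighs the number of ways to move a few agents. Finally, noise costs the whole team at most δ OPT.

The difficulty is that an improving joint move may displace agents whose utilities are far above OPT/n. Such agents essentially never leave. We therefore route the move through agents of low utility. These helpers first walk to the new positions. The displaced agents, now less needed, then walk to the positions that the helpers left. No agent plans this route. Its existence alone gives a spectral bound on how long the process can avoid stable allocations (Appendix A). In separable environments, stable allocations are nearly optimal (Appendix B).

### 3.3 Special Case: Locational Costs

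Much of the literature minimizes $H(x)=\sum_c v_c\min_i d(c,x_i)^p$, with p = 1 or 2 [9, 20]. Taking $g(d)=\max(0,\mathrm{diam}^p-d^p)$, where diam is the diameter, makes G equal to a constant minus H. Algorithm 1 uses only differences of G, so it applies unchanged. A relative guarantee on H needs a separate argument, given in Appendix C.

**Theorem 3.** *Fix a separable class, $p\ge1$ and $0<\varepsilon\le1/2$. There are constants c and $n_0$ with the following property. Let $n\ge n_0$, and let $H^*>0$ be the least cost of $\lfloor(1-\varepsilon)n\rfloor$ agents. Run Algorithm 1 with $L=M^c$ and with U chosen so that $\max_xH(x)\le U\le2^MH^*$. Then for every initial allocation and each $t\ge M^{c+2}$,*

$$\Pr\bigl[H(X_t)\le(1+\varepsilon)H^*\bigr]\ge1-M^{-n}.$$

### 3.4 Time and Information Requirements

We first show that, at a fixed temperature, some assumption on the environment is needed to exceed 1/2. The instance is a variant of the classical bad example for local search [18].

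**Theorem 4.** *For every integer $s\ge1$ and every ε > 0 there are unit-length coverage problems, with n fixed and $m\to\infty$, such that the following holds. For every fixed $\beta\ge0$ and a suitable initial allocation, the probability of exceeding $(1/2+\varepsilon)\mathrm{OPT}$ by time t is $O(t/m^s)$, uniformly in β.*

*Proof.* For $i,j\le n$, create a node $e_{ij}$ of weight 1 and a node $f_j$ of weight n − s. Add a node $o_j$ adjacent to $f_j$ and to $e_{1j},\dots,e_{nj}$. For each i, add R nodes of *type i*, each adjacent to $e_{i1},\dots,e_{in}$. The added nodes have weight 0, and $g(d)=\mathbf 1[d\le1]$. Then $\mathrm{OPT}\ge2n^2-ns$, so $n^2\le(1/2+\varepsilon)\mathrm{OPT}$ for large n.

Call an agent *out* if it is not on a typed node. An agent that is out covers no more than some $o_j$ does. With $k\le s$ agents out, the value is therefore at most $n^2-k(n-k)+k(n-s)\le n^2$.

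Start agent i on a uniformly random node of type i, which gives value $n^2$. The measure $e^{\beta G}$ is invariant (Appendix A), so at all times

$$\Pr[X_t=y]\le R^{-n}e^{\beta(G(y)-n^2)}.$$

There are $O(R^{n-s})$ allocations with exactly s agents out. Each has probability at most $R^{-n}$ and is left at rate at most n. Hence the probability of ever having s + 1 agents out by time t is $O(tR^{-s})$. Some initial allocation does no better than this average, and $m=\Theta(R)$. ∎

Theorem 1 uses either a clock or a constant-factor estimate of OPT/n. One cannot dispense with both.

**Theorem 5.** *Fix an integer $\alpha\ge1$. Replace step 3 by any acceptance probability $a(u,u')$ that does not depend on time, though it may depend on m. Suppose that a single agent achieves $\mathbb E\,G(X_t)\ge\mathrm{OPT}/\alpha$ from every start, on every m-node star with integer weights at most m and $g(d)=\mathbf 1[d=0]$. Then $t\ge m^{\Omega(\log m)}$.*

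*Proof.* Let $\ell=\lfloor\log_{2\alpha}m\rfloor$ and $z_j=(2\alpha)^j$. In instance j, for $0\le j<\ell$, the center has weight 0, one *good* leaf has weight $z_{j+1}$, and the other m − 2 leaves have weight $z_j$. From each of those leaves, the agent must be at the good leaf at time t with probability at least 1/(2α).

Put $a_j=a(0,z_j)$ and $b_j=a(z_j,0)$. The agent must leave its leaf and enter the good one, so $b_j$ and $a_{j+1}$ are at least $1/(2\alpha t)$.

For $1\le j\le\ell-2$, the chain is reversible, and a leaf of weight $z_j$ has measure $w_j=a_j/b_j$. Summing the reversibility identity over the m − 2 starting leaves gives $w_{j+1}/w_j\ge(m-2)/(2\alpha)$. Therefore

$$(2\alpha t)^2\ge \frac{w_{\ell-1}}{w_1}\ge\Bigl(\frac{m-2}{2\alpha}\Bigr)^{\ell-2}.\qquad∎$$

## 4 Conclusion

Identical agents that share a clock and perceive their own marginal contributions can match, in polynomial time, the approximate stability achieved by fully informed coalitions of any fixed size. In minor-free and doubling environments this gives near-optimal coverage without communication.

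The exponents are large, and we make no claim about practical running times. It remains open whether Theorem 3 holds against an optimum with all n agents, and whether the clocks need to be synchronized.

## A Proof of Theorem 1 (Convergence)

Fix β and put $w(x)=e^{\beta G(x)}$. A *step* moves one agent along one edge. If q(x, y) is the rate of a step, then

$$w(x)q(x,y)=\frac{w(x)w(y)}{M(w(x)+w(y))}\ge\frac{\min(w(x),w(y))}{2M}.\tag{2}$$

The middle expression is symmetric, so the chain is reversible with respect to w. Each allocation is left at total rate at most n. Let

$$\mathcal E(f)=\sum_{\{x,y\}}w(x)q(x,y)\,(f(x)-f(y))^2,$$

where the sum is over unordered pairs joined by a step.

**Lemma 1.** *Let $\mathcal U$ be a set of allocations, $k\ge1$, $b\ge0$ and $\theta=(2k+2)\ln M/\beta$. Suppose that from each $x\in\mathcal U$ there is a path of at most kM steps which*

- *moves at most k agents,*
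- *keeps $G\ge G(x)-b$, and*
- *ends at an allocation $x^+$ with $G(x^+)\ge G(x)+\theta$.*

*Then, starting from $x\in\mathcal U$, the probability of staying in $\mathcal U$ up to time t is at most*

$$\sqrt{w(\mathcal U)/w(x)}\;e^{-t/t_0},\qquad t_0=8kM^{2k+2}e^{\beta b}.$$

*Proof.* We may assume that no path repeats an allocation. At most $D=M^{2k}$ allocations differ from a given one in at most k agents. So each allocation lies on at most D of the paths.

Let f vanish outside $\mathcal U$, and put $\|f\|^2=\sum_xw(x)f(x)^2$. Then

$$\|f\|^2\le2\sum_{x\in\mathcal U}w(x)\bigl(f(x)-f(x^+)\bigr)^2+2\sum_{x\in\mathcal U}w(x)f(x^+)^2 .$$

Since $w(x)\le e^{-\beta\theta}w(x^+)$, the second term is at most $2De^{-\beta\theta}\|f\|^2\le\|f\|^2/2$.

By (2), every step (y, z) on the path from x satisfies $w(x)\le2Me^{\beta b}w(y)q(y,z)$. By Cauchy–Schwarz along each path, the first term is at most $2\cdot kM\cdot2Me^{\beta b}\cdot D\,\mathcal E(f)$. Hence $\|f\|^2\le t_0\,\mathcal E(f)$.

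The generator of the chain killed on leaving $\mathcal U$ is self-adjoint for this norm and has quadratic form $-\mathcal E$. Its eigenvalues are therefore at most $-1/t_0$. The survival probability $h_t$ satisfies

$$\sqrt{w(x)}\,h_t(x)\le\|h_t\|\le e^{-t/t_0}\sqrt{w(\mathcal U)}.\qquad∎$$

**Lemma 2.** *Start from x, and let Δ > 0.*

*(a) At fixed β, for each t, $\Pr[G(X_t)\le G(x)-\Delta]\le M^ne^{-\beta\Delta}$.*

*(b) At fixed β, the probability of such a loss at some time up to t is at most $ntM^ne^{-\beta\Delta}$.*

*(c) Suppose Algorithm 1 is at x at a stopping time in a stage with parameter β. At each fixed later time, $G\ge G(x)-10n\ln M/\beta$ except with probability $2M^{-3n}$.*

*Proof.* Reversibility gives $P_t(x,y)=P_t(y,x)w(y)/w(x)\le w(y)/w(x)$. There are at most $M^n$ allocations, which proves (a).

The rate of entering y at time t is

$$\sum_zP_t(x,z)q(z,y)\le\frac1{w(x)}\sum_zw(y)q(y,z)\le \frac{n\,w(y)}{w(x)}.$$

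Integrating over time and summing over y proves (b).

For (c), apply (a) to the remainder of the current stage (i = 0) and to each later stage i, up to the given time. Use $\Delta_i=(i+4)n\ln M/(2^i\beta)$. The losses sum to at most $10n\ln M/\beta$. The failure probabilities $M^{-(i+3)n}$ sum to at most $2M^{-3n}$. ∎

**Lemma 3.** *Let x and x′ agree outside a set A of at most s agents.*

*(a) Let Q be a set of |A| agents disjoint from A. There is a path of at most 2sM steps from x, moving at most 2s agents, that ends at an allocation of value G(x′) and keeps $G\ge\min(G(x_{-Q}),G(x'_{-Q}))$.*

*(b) If $G(x')\ge G(x)$, there is such a path that keeps $G\ge G(x)-4s\,\mathrm{OPT}/n$.*

*Proof.* (a) First the agents of Q walk, one at a time and along simple paths, to the positions that A has in x′. Throughout, the nodes of $x_{-Q}$ stay occupied. Then the agents of A walk to the original positions of Q. Throughout, the nodes of $x'_{-Q}$ stay occupied. The result is x′ up to relabeling.

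(b) If $n\le4s$, let the agents of A walk directly. The bound holds because $G\ge0$.

Otherwise there are at least $n/s-2\ge n/(2s)$ disjoint choices of Q. Apply (1) to both x and x′. The losses from removing Q from x and from x′, summed over these choices, total at most 2 OPT. So for some Q both losses are at most $4s\,\mathrm{OPT}/n$. Now apply (a). ∎

*Proof of Theorem 1.* Since $\beta^*\ge1/U$, stage $\lceil\log_2(\beta^*U)\rceil$ has $\beta\in[\beta^*,2\beta^*]$. Let $t_1$ be the end of that stage.

Apply Lemma 1 to the set $\mathcal U$ of allocations that are not (s, δ)-stable, with k = 2s and $b=4s\,\mathrm{OPT}/n$. We have $\theta\le\delta\,\mathrm{OPT}/n$, so Lemma 3(b) supplies the paths. Moreover,

$$t_0\le16s\,M^{4s+2+80s^2/\delta},\qquad \ln\frac{w(\mathcal U)}{w(x)}\le\Bigl(1+\frac{20s}\delta\Bigr)n\ln M .$$

The process therefore visits a stable allocation within time $14(s/\delta)M^2t_0\le L$, except with probability $M^{-3n}$.

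By Lemma 2(c), the loss from that visit until time t is at most $10n\ln M/\beta^*\le\delta\,\mathrm{OPT}$, except with probability $2M^{-3n}$. Finally, $3M^{-3n}\le M^{-n}$. For fixed β, use Lemma 2(a) in place of 2(c). ∎

## B Proof of Theorem 2 (Approximation Ratio)

A graph has doubling dimension at most h, where $h\ge1$, if every ball is covered by $2^h$ balls of half its radius.

**Lemma 4.** *The graphs excluding a fixed minor are separable with γ = 1/2. The unit-length graphs of doubling dimension at most h are separable with γ = h/(h+1).*

*Proof.* In each case we show that every path between the two sides contains a node y with $d(y,Z)\le d(y,T)$. Taking a shortest path from c to z then gives $d(c,Z)\le d(c,y)+d(y,z)=d(c,z)$.

*Excluded minor.* With ties broken by a fixed order, the Voronoi cells of T are connected. Contracting them gives a minor with N vertices. By [1], a graph on N vertices with no $K_\ell$ minor has a set of at most $\ell^{3/2}\sqrt N$ vertices whose removal leaves two mutually non-adjacent sets, each of size at most 2N/3.

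Let $Z\subseteq T$ be this separator. Let $C_2$ be the union of the cells in one of the two sets, and let $C_1$ be the rest. A path between the sides meets a cell of Z, and any node y of that cell will do.

*Doubling.* Constants here depend on h. If $N\le2^{2h+1}$, take Z = T. Otherwise let $\rho\ge1$ be the least integer such that some ball B(o, ρ) contains at least $N/2^{2h+1}$ nodes of T. This ball has $O(\rho^h)$ nodes, so $\rho=\Omega(N^{1/h})$.

The ball B(o, 2ρ) is covered by $2^{2h}$ balls of radius ρ/2, so it contains at most N/2 nodes of T. Hence $C_1=B(o,R)$ gives a balanced partition for every integer $R\in[\rho,2\rho]$.

Put $\ell=\rho N^{-1/(h+1)}$. By averaging, for some such R at most $N(2\ell+1)/\rho=O(N^{h/(h+1)})$ nodes $z\in T$ satisfy $|d(o,z)-R|\le\ell$. Let Z consist of these nodes, together with the centers of $O(N^{h/(h+1)})$ balls of radius ℓ covering B(o, 2ρ).

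A path between the sides contains a node y with d(o, y) = R. If $d(y,T)\le\ell$, its nearest node of T is in Z. Otherwise one of the centers is closer to y than T is. ∎

**Lemma 5.** *For a separable class and $0<\eta\le1$ there is an integer $r=O(\eta^{-1/(1-\gamma)})$ with the following property. For every node set W, there is a partition of C into parts P, some possibly empty, with node sets $Z_P$ such that:*

1. *$T_P=(W\cap P)\cup Z_P$ has at most r nodes;*
2. *$\sum_P|Z_P|\le\eta|W|$;*
3. *if $c\in C$, $z\in W$ and exactly one of them lies in P, then $d(c,Z_P)\le d(c,z)$.*

*Proof.* Start with P = C and $Z_P=\emptyset$. While some part has $N=|T_P|>r$, take a separator $(C_1,C_2,Z)$ for $T_P$. Replace P by the two parts $P_i=P\cap C_i$, with $Z_{P_i}=(Z_P\cap C_i)\cup Z$.

Then $T_{P_i}=(T_P\cap C_i)\cup Z$. For large r this set has at most $\bar aN$ nodes, where $\bar a=(1+a)/2$. So the process ends, and property 1 holds.

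We check that property 3 passes from P to $P_1$. If $z\in P_1$ and $c\in C_2$, or if $c\in P_1$ and $z\in P_2$, the separator applies directly. In the remaining cases $c\in C_1$, and exactly one of c and z lies in P. Some $z'\in Z_P$ then has $d(c,z')\le d(c,z)$. Either $z'\in C_1$, so that $z'\in Z_{P_1}$, or the separator applies to c and z′.

For property 2, define the non-decreasing function

$$\psi(N)=\eta\max\bigl(0,\,1-(\bar ar/N)^{1-\gamma}\bigr),\qquad\psi(0)=0.$$

The sum $\sum_P\bigl(|Z_P|+|T_P|\,\psi(|T_P|)\bigr)$ starts at no more than η|W|. A split changes it by at most

$$4|Z|-N\bigl(\psi(N)-\psi(\bar aN)\bigr)\le\bigl(4K-\eta(1-\bar a^{1-\gamma})r^{1-\gamma}\bigr)N^\gamma .$$

This is non-positive for a suitable r of the stated order. ∎

**Lemma 6.** *For a separable class and $0<\eta<1$ there is $s=O(\eta^{-2/(1-\gamma)})$ with the following property. Let O be a node set with $|O|\le(1-\eta)n$ and $G(O)>G(x)$. Then there are a set A of at most s agents and an allocation x′, equal to x outside A, such that*

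$$G(x'_{-Q})\ge G(x_{-Q})+\frac{G(O)-G(x)}n$$

*for every set Q of agents disjoint from A, including $Q=\emptyset$.*

*Proof.* Suppose first that two agents share a node. Let A consist of both, and move one of them to the node of O with the largest marginal gain over x. Submodularity gives the claim.

Otherwise the occupied set X has n nodes. Apply Lemma 5 to $W=X\cup O$ with parameter η/2, so that $\sum_P|Z_P|\le\eta n$. Put

$$B_P=(O\cap P)\cup Z_P,\qquad e_P=|X\cap P|-|B_P|.$$

The integers $e_P$ lie in [−r, r], and their sum is non-negative.

We split the parts into groups of at most 2r, each with non-negative sum. First lower positive terms until the total is zero, and put each zero term in its own group. List the others, taking a positive term whenever the running sum is at most 0 and a negative term otherwise. The running sums stay in [−r+1, r], so some block of at most 2r consecutive terms sums to zero. Remove this block and repeat.

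For a group, let S be the union of its parts, A the set of agents in S, and B the union of its sets $B_P$. Then $|B|\le|A|\le2r^2=:s$. Let x′ move agents of A so as to occupy all of B. Define

$$\Gamma=\sum_{c\in S}v_c\bigl(g(d(c,O))-g(d(c,X))\bigr).$$

Fix Q disjoint from A, and use property 3 of Lemma 5 twice.

- Let c lie in a part P of the group. Its nearest node of O either lies in P or is no closer than $Z_P$. So $d(c,B)\le d(c,O)$.
- Let c lie outside S. Its nearest agent in $x_{-Q}$ either lies outside S and does not move, or lies in a part P of the group and is no closer than $Z_P$. So c loses nothing.

Since distances to $x_{-Q}$ are at least distances to X, we obtain $G(x'_{-Q})\ge G(x_{-Q})+\Gamma$.

The values Γ of the groups sum to G(O) − G(x). A group with Γ > 0 has $B\ne\emptyset$, hence $A\ne\emptyset$, so there are at most n such groups. The best one proves the lemma. ∎

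*Proof of Theorem 2.* Put $\eta=\delta=\varepsilon/4$. Take s from Lemma 6, enlarged if necessary so that $s\ge4/\varepsilon$. Let x be (s, δ)-stable.

If $n\le s$, then $G(x)\ge(1-\delta)\mathrm{OPT}$. Otherwise, by submodularity, some $\lfloor(1-\eta)n\rfloor$ agents of an optimal allocation occupy a set O with

$$G(O)\ge(1-\eta-1/n)\,\mathrm{OPT}\ge(1-\varepsilon/2)\,\mathrm{OPT}.$$

Lemma 6 and stability give $G(x)\ge G(O)-\delta\,\mathrm{OPT}$. Theorem 1 loses a further δ OPT, which leaves (1 − ε) OPT. The exponent is $c=100s^2/\delta$, which is $O(\varepsilon^{-9})$ when γ = 1/2.

On an arbitrary graph, take s = 1 and δ = ε/2. Let x be (1, δ)-stable and let $x^*$ be optimal. By submodularity and stability, adding the node $x_i^*$ to x gains at most $u_i(x)+\delta\,\mathrm{OPT}/n$. Summing over i and using (1) gives

$$\mathrm{OPT}-G(x)\le G(x)+\delta\,\mathrm{OPT}.$$

Theorem 1 now yields (1/2 − ε) OPT. ∎

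## C Proof of Theorem 3

Let O be a set of at most $\lfloor(1-\varepsilon)n\rfloor$ nodes with cost $H^*$. Take s from Lemma 6 with η = ε. In a stage with parameter β, put $\theta=(4s+2)\ln M/\beta$, so that $M^ne^{-\beta n\theta}\le M^{-5n}$. Call the stage *warm* if $n\theta\ge\varepsilon H^*/8$.

**Lemma 7.** *For suitable c and $n_0$, a warm stage that starts with $H\le H^*+4n\theta$ ends with $H\le H^*+2n\theta$, except with probability $3M^{-4n}$.*

*Proof.* Let

$$\mathcal U=\{x:\ H^*+n\theta<H(x)\le H^*+5n\theta\}.$$

For $x\in\mathcal U$, Lemma 6 gives A and x′ with gain greater than θ.

Mark a nearest agent to each node of O. At least εn agents are unmarked. By the triangle inequality, each node c has a marked agent within distance $2d(c,O)+\min_id(c,x_i)$. Removing all unmarked agents therefore leaves a cost of at most

$$3^p\bigl(H^*+H(x)\bigr)\le21\cdot3^p\,n\theta/\varepsilon .$$

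For $n\ge4s/\varepsilon$, the unmarked agents outside A contain at least εn/(2s) disjoint sets of size |A|. By (1), removing one of them, Q, costs at most $b=42\cdot3^ps\theta/\varepsilon^2$. Lemma 6 also gives $G(x'_{-Q})\ge G(x_{-Q})$. So the path of Lemma 3(a) keeps $G\ge G(x)-b$.

Now $\beta b=O(3^ps^2\ln M/\varepsilon^2)$ and $w(\mathcal U)/w(x)\le M^ne^{4\beta n\theta}$. Apply Lemma 1 with k = 2s. For a sufficiently large constant c, a process that starts in $\mathcal U$ leaves it during the stage, except with probability $M^{-5n}$.

By Lemma 2(b), the cost exceeds $H^*+5n\theta$ during the stage with probability at most $nLM^{-5n}$. This is at most $M^{-4n}$ when $n\ge c+1$. Outside these two events, the process visits an allocation with $H\le H^*+n\theta$. By Lemma 2(a), it then ends the stage with $H\le H^*+2n\theta$, except with probability $M^{-5n}$. ∎

*Proof of Theorem 3.* In the first stage $n\theta\ge U\ge H^*$, so that stage is warm and starts as Lemma 7 requires. Since θ halves from one stage to the next, the conclusion of Lemma 7 for one stage is its hypothesis for the next.

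There are at most $M+O(\log(sM/\varepsilon))$ warm stages, which is at most $M^2$ for large $n_0$. The last of them has $n\theta<\varepsilon H^*/4$ and ends with $H\le H^*+2n\theta$. By Lemma 2(c), the further increase up to time t is at most $10n\ln M/\beta\le2n\theta$. Thus $H(X_t)\le(1+\varepsilon)H^*$, except with probability $3M^{2-4n}+2M^{-3n}\le M^{-n}$. ∎
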